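\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\FG}{F_{\mathrm{GUE}}}
\newcommand{\xG}{\xi_{\mathrm{GUE}}}
\newcommand{\hs}{h^{\mathrm{s}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\it Proof}: }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf An Isoperimetric Inequality for the Airy Process,\medskip\\
with Applications to TASEP Current Fluctuations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
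\bigskip

\noindent{\bf Abstract}: The supremum of the Airy process minus an arbitrary deterministic function, if finite, is distributed as a $1$-Lipschitz function of a GUE Tracy--Widom variable. Hence, among deterministic initial data for the KPZ fixed point, the height has maximal variance precisely for the narrow wedge. The proof is a maximum principle for a matrix Painlev\'e II system. For the TASEP with deterministic initial configurations whose characteristics stay away from the maximal speed, we determine all limit laws of the current on the scale $t^{1/3}$. In this class the step has asymptotically the largest variance.

\section{Introduction}

In the totally asymmetric simple exclusion process (TASEP) each site $j\in\IZ$ carries $\eta_{t,j}\in\{0,1\}$ particles at time $t$. Particles attempt unit steps to the right at rate $1$, and attempts onto occupied sites are suppressed. We study
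\[
N_t=\mbox{number of jumps from site $0$ to site $1$ during $[0,t]$}.
\]
For the step initial condition, where exactly the sites $j\le0$ are occupied, Johansson \cite{J1} proved that
\begin{equation}\label{step}
2^{4/3}t^{-1/3}\big({\textstyle\frac14}t-N_t\big)\to\xG
\end{equation}
in distribution. Here $\xG$ has the Tracy--Widom distribution function $\FG$.

Pr\"ahofer and Spohn \cite{PS1} pointed out that the limit law remembers the initial condition. They drew up a list of such laws, established for Bernoulli initial measures in \cite{FS,BC}, and asked whether there are others. By now infinitely many are known. Deterministic data which vary on the scale $t^{2/3}$ lead to
\begin{equation}\label{Mg}
M_g=\sup_{y\in\IR}\big(\cA(y)-g(y)\big),
\end{equation}
where $\cA$ is the Airy process and the function $g$ encodes the initial condition \cite{J2,CLW,MQR}. At shocks one finds maxima of independent variables of this type \cite{FN}. Since $g$ is essentially arbitrary, one would like to know what all these laws have in common.

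Some numbers give a hint. In the units of (\ref{step}) the limiting variance is $0.813$ for the step and $0.638$ for the alternating configuration. For the stationary measure it is $1.150$, but this includes the randomness of the initial data. One may thus guess that the dynamics by itself never produces more noise than it does for the step. In terms of (\ref{Mg}), the supremum should fluctuate less than the single value $\cA(0)$. For a stationary Gaussian process this follows from the isoperimetric inequality of Borell \cite{Bor} and Sudakov and Tsirelson \cite{ST}. For general processes it is false: the maximum of two independent unit exponentials has variance $\frac54$. One can apply the Gaussian inequality to $N\times N$ matrices approximating $\cA$, but the resulting variance bound diverges as $N^{1/3}$.

Our main result is that the Airy process has an isoperimetric inequality of its own, with $\FG$ in place of the error function. For every deterministic $g$ and all $x\in\IR$, $s\ge0$,
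\begin{equation}\label{iso}
\IP(\cA\le g)\ge\FG(x)\quad\Longrightarrow\quad\IP(\cA\le g+s)\ge\FG(x+s).
\end{equation}
Thus, whenever $M_g$ is finite, any two of its quantiles are at most as far apart as those of $\xG$. Its variance and its tails about the median obey the corresponding bounds, with no loss in the constants. Earlier tail estimates for general initial data, such as \cite{CG,GH}, have constants which depend on the data, and the log-concavity proved in \cite{BK} does not fix a scale. We know of no previous sharp comparison between these laws.

We then return to the TASEP. We allow deterministic initial configurations which may depend on $t$ and need not have a scaling limit. The only restriction is that the characteristics reaching the origin at time $t$ have speed at most $1-\delta$, for a fixed $\delta>0$. For this class we give the complete list of limit laws on the scale $t^{1/3}$ and show that the step is extremal.

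Sections \ref{s2} to \ref{s5} contain the proof of (\ref{iso}). The applications are in Sections \ref{s6} and \ref{s7}.

\section{Barriers for the Airy process}\label{s2}

The Airy process \cite{PS2,J2} is stationary and has continuous paths. Its one-point law is $\FG$, and $\cA(0)$, $\cA(y)$ become independent as $y\to\infty$. A {\it barrier} is any function $g:\IR\to\IR\cup\{\infty\}$ with $g\not\equiv\infty$. By continuity of $\cA$, the supremum (\ref{Mg}) may be taken over a countable dense subset of the graph of $g$. Hence $M_g$ is measurable, and we set $F_g(s)=\IP(M_g\le s)=\IP(\cA\le g+s)$.

\begin{theorem}\label{main}
The implication (\ref{iso}) holds for every barrier $g$, every $x\in\IR$, and every $s\ge0$.
\end{theorem}

The proof is completed in Section \ref{s5}. We first record what the theorem means. Call a real random variable a {\it contraction} of $\xG$ if it has the law of $T(\xG)$ for some nondecreasing $1$-Lipschitz function $T$.

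\begin{proposition}\label{contr}
{\rm(i)} If $F_g\not\equiv0$, then $M_g$ is finite a.s.\ and is a contraction of $\xG$.\\
{\rm(ii)} If $X$ is a contraction of $\xG$, then $\Var\,X\le\Var\,\xG$. Equality holds only if $X$ has the law of $\xG+c$ for a constant $c$.\\
{\rm(iii)} The class of contractions contains the constants. It is closed under multiplication by $\beta\in[0,1]$, under convergence in distribution, and under maxima of two independent variables.
\end{proposition}
\pf A variable $X$ is a contraction if and only if
\begin{equation}\label{crit}
\IP(X\le b)\ge\FG(x)\ \Longrightarrow\ \IP(X\le b+s)\ge\FG(x+s),\qquad s\ge0 .
\end{equation}
Indeed, with $T(x)=\inf\{b\,|\,\IP(X\le b)\ge\FG(x)\}$ this says that $T(x+s)\le T(x)+s$. So (i) follows from Theorem \ref{main}, where $s\to\infty$ gives finiteness. For (ii) write $2\Var\,X=\IE\big((T(\xi)-T(\xi'))^2\big)$ with independent copies $\xi,\xi'$ of $\xG$.

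In (iii), closure under limits follows from the Arzel\`a--Ascoli theorem, and only the last claim needs an argument. For $X=\max(T_1(\xi),T_2(\xi'))$ we have $\IP(X\le b)=\FG(x_1)\FG(x_2)$, where $x_i=\sup\{x\,|\,T_i(x)\le b\}$. If $b$ grows by $s$, then each $x_i$ grows by at least $s$. Now apply Theorem \ref{main} to the barrier which equals $x_1$ at $0$, $x_2$ at $y$, and $\infty$ elsewhere. Letting $y\to\infty$ gives (\ref{crit}).\qed

For general product measures, the property just used for maxima is studied by Bobkov \cite{Bob}.

\section{Monotonicity}\label{s3}

We fix $\tau_1<\dots<\tau_n$ and write, for $a\in\IR^n$,
\[
F(a)=\IP\big(\cA(\tau_1)\le a_1,\dots,\cA(\tau_n)\le a_n\big),\qquad\one=(1,\dots,1).
\]
A function $W\ge0$ is log-supermodular if $W(x\vee y)W(x\wedge y)\ge W(x)W(y)$. Inequalities of FKG type for nonintersecting lines are well known. We need a version in which a common vertical shift is one of the variables.

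\begin{proposition}\label{mtp}
The function $(a,s)\mapsto F(a-s\one)$ is log-supermodular on $\IR^{n+1}$.
\end{proposition}
\pf We use the multilayer discrete PNG model of \cite{J2}. Fix $0<p<1$. Consider sequences of partitions $\lambda^0,\dots,\lambda^{4N-2}$, the first and last empty, which interlace as
\[
\lambda^k_{l+1}\le\lambda^{k\pm1}_l\le\lambda^k_l\qquad\mbox{for odd }k .
\]
Each has at most $2N$ parts. Give the sequence a probability proportional to $p^{|\lambda^1|-|\lambda^2|+|\lambda^3|-\cdots}$. The top entries $\lambda^k_1$, $k$ odd, are distributed as geometric last passage times along an anti-diagonal. By \cite{J2} there are odd indices $k_i=k_i(N)$ and constants $d_N$, $c_N\to\infty$ such that $(\lambda_1^{k_i}-d_N)/c_N\to\cA(\tau_i)-\tau_i^2$ jointly in distribution.

For $b\in\IZ^n$ and $s\in\IZ$ substitute $\nu^k_l=\lambda^k_l+s$. Then
\begin{equation}\label{disc}
\IP\big(\lambda_1^{k_i}\le b_i-s,\ i=1,\dots,n\big)=\mbox{const}\cdot\sum_\nu W(\nu,b,s).
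\end{equation}
Here $W$ is the exponential of a linear function times the indicator of the following constraints: interlacing, $\nu^k_l\ge s$, $\nu^0_l=\nu^{4N-2}_l=s$, and $\nu_1^{k_i}\le b_i$. Each constraint compares two coordinates, so it is preserved by $\vee$ and $\wedge$. Hence $W$ is log-supermodular. By the four functions theorem \cite{AD}, so is the sum (\ref{disc}). Finally insert $\lfloor d_N+c_N(a_i-\tau_i^2)\rfloor$ for $b_i$ and $\lfloor c_Ns\rfloor$ for $s$. These maps are monotone and $F$ is continuous, so the inequality passes to the limit.\qed

In particular $F(a)\ge\prod_i\FG(a_i)>0$. We will see that $F$ is smooth. With $\partial_i=\partial/\partial a_i$, the proposition then gives
\begin{equation}\label{signs}
\partial_i\partial_j\log F\ge0\quad\mbox{for }i\ne j,\qquad
\sum_j\partial_i\partial_j\log F\le0 .
\end{equation}

\section{The Tracy and Widom equations}\label{s4}

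Tracy and Widom \cite{TW2} extended their Painlev\'e II representation of $\FG$ \cite{TW1} to the joint distribution $F$. Related descriptions are the partial differential equation of \cite{AvM}, the Riemann--Hilbert problem of \cite{BeCa}, and the KP equation of \cite{QR}. We use the system of \cite{TW2} in vector form.

One has $F(a)=\det(1-L\chi)$. Here $\chi$ is the diagonal matrix of indicators of $(a_i,\infty)$, and $L$ is the extended Airy kernel
\[
L_{ij}(x,y)=\begin{cases}
\int_0^\infty e^{-z(\tau_i-\tau_j)}\Ai(x+z)\Ai(y+z)\,dz,& i\ge j,\\[1mm]
-\int_{-\infty}^0 e^{-z(\tau_i-\tau_j)}\Ai(x+z)\Ai(y+z)\,dz,& i<j .
\end{cases}
\]
Let $A$ be the column vector with all entries equal to $\Ai$, and set
\[
R=(1-L\chi)^{-1}L,\qquad Q=(1-L\chi)^{-1}A,\qquad\tilde Q=A^{\rm T}(1-\chi L)^{-1}.
\]
The unknowns are the matrix $r_{ij}=R_{ij}(a_i,a_j)$, the column $q_i=Q_i(a_i)$, and the row $\tilde q_i=\tilde Q_i(a_i)$.

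We note their regularity. For $i<j$ and $\theta=\tau_j-\tau_i$, the two integrals above differ by
\[
(4\pi\theta)^{-1/2}\exp\big(-(x-y)^2/4\theta-\theta(x+y)/2+\theta^3/12\big).
\]
Therefore $L_{ij}$ is entire, and $|L_{ij}(x,y)|\le Ce^{-c\,{\rm Re}(x+y)}$ when the real parts of $x,y$ are bounded below and the imaginary parts are bounded. By Hadamard's inequality the Fredholm series for $F$ and $FR$ converge uniformly on such sets. Since $F>0$, the functions $F,r,q,\tilde q$ are real analytic on $\IR^n$ and extend continuously to $(-\infty,\infty]^n$. At $a_k=\infty$ all entries carrying the index $k$ vanish, and the others are those of the system with $\tau_k$ deleted. Along $a+s\one$, $s\to\infty$, the functions $r,q,\tilde q$ and their derivatives decay exponentially.

Differentiating $\chi$ gives
\begin{equation}\label{var}
\partial_i\log F=r_{ii},\quad
\partial_jr_{ii}=-r_{ij}r_{ji},\quad
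\partial_jq_i=-r_{ij}q_j,\quad
\partial_j\tilde q_i=-\tilde q_jr_{ji}\qquad(j\ne i).
\end{equation}
On functions of $a$, a prime denotes $\sum_i\partial_i$. We regard $a$ and $\tau$ as diagonal matrices and put $m=[\tau,r]$. The equations of \cite{TW2} read
\begin{equation}\label{ode}
r'=m-q\tilde q,\qquad q''=(a-2r')q,\qquad\tilde q''=\tilde q(a-2r').
\end{equation}

For convenience we recall the derivation. The kernel satisfies
\[
(\partial_x+\partial_y)L=[\tau,L]-A(x)A(y)^{\rm T},\qquad(\partial_x^2-x)L=(\partial_y^2-y)L .
\]
Shifting all $a_i$ amounts to shifting both arguments of $L$, and a variation $\dot L$ produces $\dot R=(1-L\chi)^{-1}\dot L(1-\chi L)^{-1}$. This gives the first equation. Next let subscripts $x,y$ denote derivatives of $Q$ and $R$ in their arguments, evaluated at the points $a_i$. Applying $\partial_x^2-x$ to $Q=A+L\chi Q$ and integrating by parts yields $q_{xx}=aq-r_yq+rq_x$. Together with
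\[
q'=q_x-rq,\qquad (q_x)'=q_{xx}-r_xq,\qquad r'=r_x+r_y-r^2,
\]
this is the second equation. The third follows by transposition.

The quantities of interest are
\begin{equation}\label{su}
\sigma=(\log F)'=\tr\,r,\qquad u_i=-\partial_i\sigma=q_i\tilde q_i,\qquad u=-\sigma'=\sum_iu_i .
\end{equation}
Clearly $\sigma\ge0$. By (\ref{signs}) and (\ref{var}),
\begin{equation}\label{signs2}
u_i\ge0,\qquad r_{ij}r_{ji}\le0\ \ (i\ne j),\qquad
\tr\,m^2=-\sum_{i,j}(\tau_i-\tau_j)^2r_{ij}r_{ji}\ge0 .
\end{equation}

The system has a first integral, which for $n=1$ is the Painlev\'e Hamiltonian of \cite{TW1}. We write it in a form which does not contain $a$ explicitly.

\begin{proposition}\label{integral}
On $\IR^n$ we have
\begin{equation}\label{first}
\sigma=u^2-{\textstyle\frac12}u''+2\sum_iq_i'\tilde q_i'-\tr\,m^2 .
\end{equation}
\end{proposition}
\pf Since $u=\tilde qq$, (\ref{ode}) gives $q''=(a+2u-2m)q$ and $\tilde q''=\tilde q(a+2u-2m)$. Hence
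\[
u''=2\tilde q'q'+2\tilde qaq+4u^2-4\tilde qmq,
\]
and the right hand side of (\ref{first}) equals
\[
E=\tilde q'q'-\tilde qaq-u^2+2\tilde qmq-\tr\,m^2 .
\]
In $E'$ all terms containing $q'$ or $\tilde q'$ cancel. What remains is
\[
E'=-u+2\,\tr\big(m'(q\tilde q-m)\big)=-u-2\,\tr\big([\tau,r']r'\big)=-u=\sigma' .
\]
Both $E$ and $\sigma$ tend to zero along $a+s\one$ as $s\to\infty$.\qed

For $n=1$, $q=\tilde q$ is the Hastings--McLeod solution $q_*$ of Painlev\'e II. It is strictly positive, and $q_*(x)^2\sim|x|/2$ as $x\to-\infty$ \cite{HM}. The sign persists for all $n$.

\begin{proposition}\label{pos}
We have $q_i\ge0$ and $\tilde q_i\ge0$ on $\IR^n$.
\end{proposition}
\pf We use induction on $n$. Fix $j\ne i$. At $a_j=\infty$, the functions $q_i$ and $\tilde q_i$ of the other $n-1$ coordinates are nonnegative by induction. They are analytic, and they are not identically zero because they reduce to $q_*$ when only $a_i$ is finite. So both are strictly positive on a dense set. Fix the other coordinates in this set, and regard $f=q_i$ and $\tilde f=\tilde q_i$ as functions of $a_j$. They are analytic and positive for large $a_j$. By (\ref{var}) and (\ref{signs2}),
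\[
f\tilde f=u_i\ge0,\qquad(\partial_jf)(\partial_j\tilde f)=r_{ij}r_{ji}u_j\le0 .
\]
Suppose one of them changes sign at $b$. By the first inequality both vanish at $b$, say to orders $k,\tilde k\ge1$, and $f\tilde f>0$ in a punctured neighborhood of $b$. There
\[
(\partial_jf)(\partial_j\tilde f)\sim k\tilde k\,(a_j-b)^{-2}f\tilde f>0,
\]
which contradicts the second inequality. Thus $q_i,\tilde q_i\ge0$ on a dense set, hence everywhere.\qed

\section{The maximum principle}\label{s5}

For $n=1$, the function $\sigma_*(x)=(\log\FG)'(x)=\int_x^\infty q_*^2$ decreases strictly from $\infty$ to $0$. We define $\Upsilon$ by
\[
\Upsilon(\sigma_*(x))=q_*(x)^2,\qquad\Upsilon(0)=0 .
\]
It is continuous on $[0,\infty)$, smooth and positive on $(0,\infty)$, and $\Upsilon(\sigma)\sim\sqrt\sigma$ for large $\sigma$. We denote its derivatives by dots. For $n=1$ we have
\[
u'=-\dot\Upsilon u,\qquad u''=\ddot\Upsilon u^2+\dot\Upsilon^2u,\qquad 2(q')^2={\textstyle\frac12}\dot\Upsilon^2u .
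\]
Thus (\ref{first}) becomes
\begin{equation}\label{ups}
\big(1-{\textstyle\frac12}\ddot\Upsilon(\sigma)\big)\Upsilon(\sigma)^2=\sigma .
\end{equation}

For $n\ge2$, (\ref{first}) does not give a closed differential inequality along a line $a+s\one$. The obstacle is $\sum_iq_i'\tilde q_i'$, which can be large when the $u_i$ decay at different rates. The remedy is to minimize over all $a\in\IR^n$, rather than along one line. At the minimum the rates are forced to be equal. The general strategy is that of gradient estimates by the maximum principle, as in \cite{LY}.

\begin{theorem}\label{diff}
For all $n$, all $\tau_1<\dots<\tau_n$, and all $a\in\IR^n$,
\begin{equation}\label{uU}
u\ge\Upsilon(\sigma).
\end{equation}
\end{theorem}
\pf Fix $\epsilon>0$ and consider
\[
\Psi=u-\Upsilon(\sigma)+\epsilon\sigma,
\]
a continuous function on $(-\infty,\infty]^n$. It suffices to show $\Psi\ge0$. Suppose that $\Psi$ takes a negative value.

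We first check that the infimum is attained. Let $\min_ia_i=-b<0$. Since $u\ge0$, $\log F$ is concave in the direction $\one$, and so
\[
b\,\sigma(a)\ge\log F(a+b\one)-\log F(a)\ge\log F(0)-\log\FG(-b).
\]
The right hand side grows as $b^3/12$, so $\sigma\to\infty$ as $b\to\infty$. Now $u\ge0$ and $\Upsilon(\sigma)\sim\sqrt\sigma$ imply that $\Psi>0$ outside a compact set $[-b,\infty]^n$. Hence there is a minimizer. Not all its coordinates are infinite, since $\Psi=0$ at that point. Deleting the infinite coordinates, we may assume that it lies in $\IR^n$. All that follows is evaluated at the minimizer. Note that $\sigma>0$ there, because $\Psi<0$.

Put $\lambda=\dot\Upsilon(\sigma)-\epsilon$. By (\ref{su}), $\partial_iu=u_i'$ and $\partial_i\sigma=-u_i$. Thus $\partial_i\Psi=0$ reads
\begin{equation}\label{rates}
u_i'=-\lambda u_i,\qquad i=1,\dots,n .
\end{equation}
If $u_i>0$, then
\[
4u_i\,q_i'\tilde q_i'\le(q_i'\tilde q_i+q_i\tilde q_i')^2=\lambda^2u_i^2 .
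\]
If $u_i=0$, then $q_i$ or $\tilde q_i$ vanishes. By Proposition \ref{pos} its derivative vanishes too, so $q_i'\tilde q_i'=0$. In both cases $q_i'\tilde q_i'\le\frac14\lambda^2u_i$. With (\ref{signs2}) and (\ref{first}) we obtain
\begin{equation}\label{a}
\sigma\le u^2-{\textstyle\frac12}(u''-\lambda^2u).
\end{equation}
On the other hand $\Psi''\ge0$. Using (\ref{rates}), this says
\begin{equation}\label{b}
u''-\lambda^2u\ge\ddot\Upsilon(\sigma)u^2 .
\end{equation}
Combining (\ref{a}), (\ref{b}), and (\ref{ups}) gives
\[
\sigma\le\big(1-{\textstyle\frac12}\ddot\Upsilon(\sigma)\big)u^2=\sigma\,u^2/\Upsilon(\sigma)^2 .
\]
Hence $u\ge\Upsilon(\sigma)$ and $\Psi>0$, a contradiction.\qed

\noindent{\it Proof of Theorem \ref{main}}: First let $g$ be finite only at $\tau_1,\dots,\tau_n$, with values $a_i$. Along $a+s\one$ the function $\log F$ is concave, strictly negative, and tends to $0$. Therefore $\sigma(a)>0$, and we may define $\zeta$ by $\sigma_*(\zeta)=\sigma(a)$. Integrating along this line and using (\ref{uU}),
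\[
-\log F(a)=\int_0^\infty\sigma\,ds\le\int_0^\infty\frac{\sigma u}{\Upsilon(\sigma)}\,ds
=\int_0^{\sigma(a)}\frac{v\,dv}{\Upsilon(v)}=-\log\FG(\zeta).
\]
So the function $z=\FG^{-1}\circ F$ satisfies $z(a)\ge\zeta$. Since $\sigma_*$ is decreasing,
\[
z'(a)=\frac{\sigma(a)}{\sigma_*(z(a))}\ge1 .
\]
This holds for every $a$. Hence $z(a+s\one)\ge z(a)+s$, which is (\ref{iso}).

For general $g$, enumerate a countable dense subset of its graph, and let $g_n\ge g$ be the barrier given by the first $n$ points. If $\IP(\cA\le g)\ge\FG(x)$, then $\IP(\cA\le g_n+s)\ge\FG(x+s)$ for all $n$. These events decrease to $\{\cA\le g+s\}$.\qed

\section{Last passage percolation to a barrier}\label{s6}

For a general initial configuration of the TASEP, order $t^{1/3}$ different windows of width $t^{2/3}$ may compete in determining $N_t$. Convergence to the Airy process controls only finitely many of them. In this section we treat the rest.

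The height function is defined by $h_t(0)=2N_t$ and $h_t(j)-h_t(j-1)=1-2\eta_{t,j}$. We write $\hs_t$ for the height function of the step, so that $\hs_0(j)=|j|$. Let $G(m,n)$ be the last passage time from $(1,1)$ to $(m,n)$ with independent exponential weights of mean $1$. Then $\hs_t(m-n)\ge m+n$ if and only if $G(m,n)\le t$. To leading order, $G$ and $\hs_t$ are given by
\[
\mu(m,n)=(\sqrt m+\sqrt n)^2,\qquad
\bar h_t(j)=\begin{cases}\frac12(t+j^2/t),&|j|\le t,\\ |j|,&|j|>t .\end{cases}
\]

For deterministic $\eta_0$ one has the standard identity in distribution
\begin{equation}\label{dual}
2N_t=\min_j\big(h_0(j)+\hs_t(j)\big).
\end{equation}
Indeed, the time at which $N_t$ reaches $n$ is the maximal weight of a chain of cells lying between $h_0(j)$ and $2n-|j|$. Turned upside down, these are the cells between $|j|$ and $2n-h_0(j)$.

Put $2n_0=\min_j(h_0(j)+\bar h_t(j))$ and
\[
J_0=\{j\,|\,h_0(j)+\bar h_t(j)<2n_0+t^{2/3}\}.
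\]
The sites in $J_0$ are the approximate starting points of the characteristics which reach the origin at time $t$. For $0<\delta<1$ we define
\begin{equation}\label{Om}
\Omega_{t,\delta}=\big\{\eta_0\,\big|\ |j|\le(1-\delta)t\mbox{ for all }j\in J_0\big\}.
\end{equation}
For example, suppose that every $\ell$ consecutive sites to the left of the origin contain a particle, and every $\ell$ consecutive sites to the right contain a hole. Comparing the slopes of $h_0$ and $\bar h_t$ shows that $\eta_0\in\Omega_{t,\delta}$ for $\delta<1/(2\ell)$ and large $t$.

From now on $\eta_0\in\Omega_{t,\delta}$ and $t$ is large. Constants may depend on $\delta$, but not on $\eta_0$ or $t$.

\subsection{Known estimates}

Let $p$ range over a fixed cone of directions bounded away from the axes, with $\rho=|p|_1$ large. Let $D_p$ be the set of lattice points within a fixed multiple of $\rho^{2/3}$ from $p$. We use four facts.
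\medskip

\noindent(a) For $1\le x\le\rho^{1/10}$, $\ \IP\big(\max_{D_p}|G-\mu|\ge x\rho^{1/3}\big)\le Ce^{-cx^{3/2}}$.\smallskip

\noindent(b) For the same $x$, with probability at least $1-Ce^{-cx}$ all maximizing paths to $D_p$ stay within distance $x\rho^{2/3}$ of the segment $[0,p]$.\smallskip

\noindent(c) Let $\cH_t=2^{1/3}t^{-1/3}(\bar h_t-\hs_t)$. If $v_t\to v\in(-1,1)$, then
\[
\cH_t\big(\lfloor v_tt+2^{1/3}(1-v^2)^{1/3}t^{2/3}y\rfloor\big)\to(1-v^2)^{2/3}\cA(y)
\]
in distribution, locally uniformly in $y$.\smallskip

\noindent(d) For all $m,n\ge1$ and $x>0$, $\ \IP\big(\sqrt{G(m,n)}\ge\sqrt m+\sqrt n+x\big)\le e^{-x^2}$.
\medskip

Estimates (a) and (b) go back to \cite{BSS} and are proved for exponential weights in \cite{BGZ}. For (c) see \cite{J2}, and \cite{DNV,DV} for exponential weights and varying directions. Fact (d) is Gaussian concentration, since $\sqrt G$ has the law of the norm of a complex Gaussian matrix \cite{J1} and $\IE(G)\le\mu$.

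For $J\subset\IZ$ let $N^J=\frac12\min_{j\in J}(h_0(j)+\hs_t(j))$, and set $\varepsilon_t=\exp(-(\log t)^{3/2})$. By (d) and (a), outside an event of probability $O(\varepsilon_t)$ we have $\hs_t\ge\bar h_t-\frac12t^{2/3}$ everywhere and $|\hs_t-\bar h_t|\le t^{2/5}$ on $J_0$. In that case
\begin{equation}\label{J0}
N^{\IZ}=N^{J_0},\qquad|N^{J_0}-n_0|\le t^{2/5}.
\end{equation}

We cut $J_0$ into {\it blocks}, the nonempty sets $J_0\cap[bt^{2/3},(b+1)t^{2/3})$ with label $b\in\IZ$. For an integer $n$ with $|n-n_0|\le t^{1/2}$ and a union $J$ of blocks, set
\[
p_{j,n}=\big(n+{\textstyle\frac12}(j-h_0(j)),\,n-{\textstyle\frac12}(j+h_0(j))\big),\qquad
Y^J_n=t^{-1/3}\Big(\max_{j\in J}G(p_{j,n})-t\Big).
\]
Then $\{N^J\ge n\}=\{Y^J_n\le0\}$. For a block $B$, all points $p_{j,n}$ with $j\in B$ lie in one set $D_p$, with $p$ on the curve $\mu=t$. We call this set $D_B$.

Note that $p_{j,n+k}=p_{j,n}+(k,k)$. By forcing paths through the first $k+1$ diagonal sites, we see that $t^{1/3}Y^J_{n+k}$ stochastically dominates $t^{1/3}Y^J_n$ plus a sum of $k$ independent exponentials. Hence
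\begin{equation}\label{conv}
\IP(Y^J_n>x)\le\IP\big(Y^J_{n+k}>x+{\textstyle\frac12}kt^{-1/3}\big)+e^{-ck}.
\end{equation}

\subsection{Distant blocks}

\begin{proposition}\label{loc}
For $k_0\le k\le(\log t)^{20}$ there are random fields $G^{B,k}$ on $D_B$ such that
\[
\IP\Big(\max_{D_B}|G-G^{B,k}|>k^{-1/12}t^{1/3}\Big)\le Ce^{-ck^{1/8}}.
\]
For blocks whose labels differ by at least $k$, these fields depend on disjoint sets of weights.
\end{proposition}
\pf Let $D_B=D_p$, and take the tube of radius $k^{1/4}t^{2/3}$ around $[0,p]$. Let $S$ be its section at $|z|_1=\lfloor t/\sqrt k\rfloor$. Define $G^{B,k}(p')$ as the maximum, over $z\in S$, of $\mu(z)$ plus the last passage time inside the tube from $z$ (excluded) to $p'$.

If all maximizing paths to $D_B$ stay in the tube, then $|G-G^{B,k}|\le\max_S|G-\mu|$ on $D_B$. The section $S$ is covered by $O(k)$ sets $D_z$. So the bound follows from (b), and from (a) with $x=k^{1/12}$. Beyond the section, the axes of two tubes with labels at least $k$ apart have distance at least $c\sqrt k\,t^{2/3}$. These parts of the tubes are therefore disjoint.\qed

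With probability tending to one, $\hs(j)$ grows by at most $3\epsilon t^{1/3}$ during a given time interval of length $\epsilon t^{1/3}$, simultaneously for all $|j|\le t$. So the approximation of $G$ in Proposition \ref{loc} also approximates $\cH_t$. It follows that the limits in (c) are independent for groups of blocks whose mutual distances, in units of $t^{2/3}$, diverge.

We now fix $n$, drop it from the notation, and write $\pi_B(x)=\IP(Y^B>x)$.

\begin{proposition}\label{dust}
There is a constant $H_0$ with the following property. Let $J$ be a union of blocks, $0<\epsilon\le\frac12$, $t\ge t_0(\epsilon)$, and suppose $\IP(Y^J\le x)\ge\epsilon$.\smallskip\\
{\rm(i)} For $1\le H\le(\log t)^{3/2}+1$, at most $C_\epsilon H^9e^H$ blocks $B\subset J$ satisfy $\pi_B(x+\epsilon)\ge e^{-H}$.\smallskip\\
{\rm(ii)} Suppose that $\pi_B(x+\epsilon)\le e^{-H_1}$ for all $B\subset J$, with an integer $H_1\ge H_0$. Then for $y>0$
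\[
\IP(Y^J>x+\epsilon+y)\le C_\epsilon\sum_{H\ge H_1}H^9e^{-cyH^{1/3}}+t\varepsilon_t .
\]
{\rm(iii)} If $x$ is the median of $Y^J$, then $\IP(|Y^J-x|>y)\le Ce^{-cy}+Ct\varepsilon_t$ for $y>0$.
\end{proposition}
\pf (i) Let $K=\lceil4e^H\log(1/\epsilon)\rceil$. Choose an integer $k\le C_\epsilon H^9$ so large that $k^{-1/12}\le\epsilon/2$ and that the probability in Proposition \ref{loc} is less than both $e^{-H}/2$ and $\epsilon/(2K)$. Suppose there were $kK$ blocks as in the statement. Then we could select $K$ of them with labels at least $k$ apart. The approximations of the corresponding $Y^B$ are independent, and each exceeds $x+\epsilon/2$ with probability at least $e^{-H}/2$. This gives
\[
\IP(Y^J\le x)<(1-e^{-H}/2)^K+\epsilon/2\le\epsilon,
\]
a contradiction.

(ii) An exponential weight is half the sum of two squared standard Gaussians. So $Y^B$ is a convex function of a Gaussian vector. Let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality \cite{Ehr}, $z=\Phi^{-1}(1-\pi_B)$ is concave.

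Set $x_B=t^{-1/3}(\max_{j\in B}\mu(p_{j,n})-t)$. Consider a point $w$ with $\varepsilon_t\le\pi_B(w)\le e^{-H_0}$, where $H_0$ is large. By (a) we have $w\ge x_B-C$ and $z(x_B+Cz(w)^{4/3})\ge2z(w)$. By concavity, the right derivative satisfies $z'(w)\ge cz(w)^{-1/3}$. Therefore
\[
-(\log\pi_B)'(w)\ge z(w)z'(w)\ge c\,|\log\pi_B(w)|^{1/3}.
\]
So $\pi_B(x+\epsilon)\le e^{-H}$ with $H\ge H_0$ implies
\[
\pi_B(x+\epsilon+y)\le e^{-H-cyH^{1/3}}+\varepsilon_t .
\]
Now group the blocks by the integer part $H$ of $|\log\pi_B(x+\epsilon)|$, and count each group by (i). Blocks with $H>(\log t)^{3/2}$ contribute at most $\varepsilon_t$ each, and there are $O(t^{1/3})$ blocks in total.

(iii) Take $\epsilon=\frac12$. By (i), only a bounded number of blocks have $\pi_B(x+\frac12)>e^{-H_0}$. For these, $\IP(Y^B\le x)\ge\frac12$ and (a) give $x_B\le x+C$, and (a) then bounds their upper tails. To the union of the other blocks we apply (ii). This proves the upper tail bound. In particular the concave function $w\mapsto\Phi^{-1}(\IP(Y^J\le w))$, which vanishes at $x$, exceeds $1$ at $x+C$. Hence $\IP(Y^J\le x-y)\le\Phi(-y/C)$.\qed

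\section{Current fluctuations}\label{s7}

\subsection{The KPZ fixed point}

For initial data which converge on the scale $t^{2/3}$, the TASEP height function converges to the KPZ fixed point $\mathfrak h(t,x)$ \cite{MQR}. Its initial datum is an upper semicontinuous function $\mathfrak h_0:\IR\to[-\infty,\infty)$ with $\mathfrak h_0\not\equiv-\infty$ and $\mathfrak h_0(y)\le C(1+|y|)$. By \cite{MQR}, $t^{-1/3}\mathfrak h(t,x)$ has the law of $M_g$ with
\[
g(y)=y^2-t^{-1/3}\mathfrak h_0(x+t^{2/3}y).
\]
One calls $\mathfrak h_0$ a narrow wedge if it is finite at exactly one point.

\begin{theorem}\label{kpz}
For every deterministic $\mathfrak h_0$ as above, $t>0$, and $x\in\IR$, the variable $t^{-1/3}\mathfrak h(t,x)$ is a contraction of $\xG$. In particular
\begin{equation}\label{varkpz}
\Var\,\mathfrak h(t,x)\le t^{2/3}\,\Var\,\xG ,
\end{equation}
with equality if and only if $\mathfrak h_0$ is a narrow wedge.
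\end{theorem}
\pf The inequality follows from Proposition \ref{contr}, and a narrow wedge gives equality. Conversely, assume equality, so that $M_g$ has the law of $\xG+c$. The barrier $g$ is lower semicontinuous and grows at least quadratically. We normalize it so that $\min g=g(y_0)=0$.

By \cite{J2}, $\sup_y(\cA(y)-y^2)$ has the law of $4^{-1/3}\xi_{\rm GOE}$, whose upper tail is at most $C\exp(-\frac43s^{3/2})$. Cover $\IR$ by consecutive intervals of length $2\epsilon$, and let $g_k\ge0$ be the infimum of $g$ on the $k$-th. By stationarity, for large $s$,
\[
\IP(M_g>s)\le C\sum_ke^{-\frac43(s+g_k-\epsilon^2)^{3/2}}\le C_\epsilon e^{-\frac43(s-\epsilon^2)^{3/2}}.
\]
On the other hand $1-\FG(s)\sim(16\pi s^{3/2})^{-1}\exp(-\frac43s^{3/2})$. This forces $c\le\epsilon^2$ for all $\epsilon$, so $c\le0$. Since $M_g\ge\cA(y_0)$, we conclude that $M_g=\cA(y_0)$ a.s.

If $g(y_1)<\infty$ for some $y_1\ne y_0$, it follows that
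\[
\IP(\cA(y_0)\le a_0,\ \cA(y_1)\le a_1)=\FG(a_0)\qquad\mbox{whenever }a_1>a_0+g(y_1).
\]
By analyticity this would hold for all $a_1$, which is absurd as $a_1\to-\infty$.\qed

Measured from the median, the upper and lower tails of $t^{-1/3}\mathfrak h(t,x)$ are thus bounded by those of $\xG$. These decay as $\exp(-\frac43s^{3/2})$ and $\exp(-\frac1{12}s^3)$ to leading order, and the bounds do not depend on $\mathfrak h_0$. The choice $\mathfrak h_0=0$ shows that $4^{-1/3}\xi_{\rm GOE}$ is a contraction of $\xG$. For random initial data independent of the dynamics, the theorem applies conditionally on $\mathfrak h_0$.

\subsection{The complete list}

We consider the TASEP started from a deterministic $\eta_0\in\Omega_{t,\delta}$, which may depend on $t$ in any way, and set
\[
X_t=2^{4/3}t^{-1/3}\big(\IE(N_t)-N_t\big).
\]

\begin{theorem}\label{list}
{\rm(i)} For fixed $\delta\in(0,1)$, all moments of $X_t$ are bounded uniformly in $t\ge1$ and $\eta_0\in\Omega_{t,\delta}$.\smallskip\\
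{\rm(ii)} For fixed $\delta$, every limit point of $X_t$ as $t\to\infty$ has a distribution function of the form
\begin{equation}\label{form}
s\mapsto1_{\{s\ge c\}}\prod_iF_{g_i}(s/\beta_i).
\end{equation}
Here $c\in[-\infty,\infty)$, the product is empty, finite, or countable, the $g_i$ are barriers, and $\beta_i\le1$ with $\inf_i\beta_i>0$.\smallskip\\
{\rm(iii)} Conversely, every distribution function of this form is, up to translation, the limit law of $X_t$ for some $\delta>0$ and some $\eta_0=\eta_0^{(t)}\in\Omega_{t,\delta}$.
\end{theorem}
\pf (i) Choose an integer $n$ with $\IP(N^{J_0}\ge n)\ge\frac12\ge\IP(N^{J_0}\ge n+1)$. Then the median of $Y^{J_0}_n$ is at most $0$, and that of $Y^{J_0}_{n+1}$ is at least $0$. By (\ref{conv}), for $k\le\frac12t^{1/2}$,
\begin{align*}
\IP(N^{J_0}<n-k)&\le\IP\big(Y^{J_0}_n>{\textstyle\frac12}kt^{-1/3}\big)+e^{-ck},\\
\IP(N^{J_0}>n+k)&\le\IP\big(Y^{J_0}_{n+1}\le-{\textstyle\frac12}kt^{-1/3}\big)+e^{-ck}.
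\end{align*}
Proposition \ref{dust} (iii) and (\ref{J0}) now give $\IP(|N_t-n|>yt^{1/3})\le Ce^{-cy}+Ct\varepsilon_t$. The last term is smaller than any power of $t$, and $N_t$ is dominated by a Poisson variable of mean $t$. This proves (i).

(ii) Put $g^t=2^{1/3}t^{-1/3}(h_0+\bar h_t-2\IE(N_t))$ and
\[
X^J=\max_{j\in J}\big(\cH_t(j)-g^t(j)\big)=2^{4/3}t^{-1/3}\big(\IE(N_t)-N^J\big).
\]
By (\ref{dual}) and (\ref{J0}) we may replace $X_t$ by $X^{J_0}$. Order the blocks $B_1,B_2,\dots$ so that the levels $\gamma_l=\min_{B_l}g^t$ are nondecreasing. If there are fewer than $l$ blocks, set $\gamma_l=\infty$ and $X^{B_l}=-\infty$.

By (i) and (c), $\gamma_1$ is bounded below. Moreover, for fixed $A$ the number of blocks with $\gamma_l\le A$ stays bounded. To see this, take $n$ as in (i) and $k=\lceil t^{1/3}\rceil$. For such a block $B$, (\ref{conv}) and (c) show that
\[
\IP(Y^B_n>{\textstyle\frac12})\ge\IP(N^B<n-k)-o(1)\ge c_A>0,
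\]
and Proposition \ref{dust} (i) applies.

We pass to a subsequence along which, for all $l,l'$, the following converge:
\begin{itemize}
\item the level $\gamma_l$, in $(-\infty,\infty]$;
\item the position of $B_l$ divided by $t$;
\item the difference of the labels of $B_l$ and $B_{l'}$, in $\IZ\cup\{\pm\infty\}$;
\item the graph of $g^t$ on $B_l$, rescaled to a closed subset of $[0,1]\times[-C,\infty]$, in the Hausdorff sense.
\end{itemize}
By the previous paragraph, the limiting levels tend to $\infty$ with $l$. Put $l$ and $l'$ in the same cluster if the difference of their labels stays finite. Each cluster $i$ has a velocity $v_i$ with $|v_i|\le1-\delta$, and we set $\beta_i=(1-v_i^2)^{2/3}$. In the coordinate $y$ of (c), the limiting graphs of the cluster define a function $\beta_ig_i$, where at each $y$ the lowest value is taken. Clusters with $g_i\equiv\infty$ are dropped.

By (c) and the independence of distant blocks, $\max_{l\le L}X^{B_l}$ converges in distribution for each $L$. As $L\to\infty$, the limits increase to $\sup_i\beta_iM_{g_i}$, built from independent Airy processes.

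It remains to treat $Z_L=\max_{l>L}X^{B_l}$. We claim that for $s\in\IR$ and $0<\epsilon\le\frac12$, if first $L$ and then $t$ is large,
\begin{equation}\label{sharp}
\IP(Z_L\le s)\ge\epsilon\quad\Longrightarrow\quad\IP(Z_L>s+11\epsilon)\le\epsilon .
\end{equation}
Let $J=\bigcup_{l>L}B_l$ and now let $n=\lceil\IE(N_t)-2^{-4/3}t^{1/3}s\rceil$, so that $\{Z_L\le s\}=\{Y^J_n\le0\}$. For $B\subset J$,
\[
\pi_B(\epsilon)\le\IP\Big(\max_B\cH_t>\gamma_{L+1}+s\Big).
\]
By (c) this is uniformly small for large $L$. So Proposition \ref{dust} (ii), with $x=0$, $y=\epsilon$, and $H_1$ large, gives $\IP(Y^J_n>2\epsilon)\le\epsilon/2$. By (\ref{conv}) with $k=\lceil4\epsilon t^{1/3}\rceil$ we get $\IP(N^J<n-k)\le\epsilon$. Since $4\cdot2^{4/3}<11$, this proves (\ref{sharp}).

Along a further subsequence, each $Z_L$ converges in distribution on $[-\infty,\infty)$. These limits decrease stochastically in $L$. By (\ref{sharp}), their limit as $L\to\infty$ is a constant $c$. Hence $X_t$ converges to $\max(c,\sup_i\beta_iM_{g_i})$, which is (\ref{form}).

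(iii) Choose $v_i\ge0$ with $(1-v_i^2)^{2/3}=\beta_i$, and $\delta\in(0,\frac13]$ with $v_i\le1-3\delta$ for all $i$. Assume first that $c=-\infty$, that the product is finite, and that each $g_i$ is finite at finitely many points $y$. For each such pair $(i,y)$ mark the site
\[
j=\lfloor v_it+it^{3/4}+2^{1/3}(1-v_i^2)^{1/3}t^{2/3}y\rfloor .
\]
Choose an integer $f(j)$ of the same parity as $j$ with
\[
f(j)=-\bar h_t(j)+2^{-1/3}t^{1/3}\beta_ig_i(y)+O(1).
\]
Up to an additive constant, $h_0(l)=\min_j(f(j)+|l-j|)$ is the height function of a configuration. Beyond the marked sites it increases with slope $1$, so the configuration lies in $\Omega_{t,\delta}$. Since $\hs_t$ is $1$-Lipschitz, the minimum in (\ref{dual}) equals $\min_j(f(j)+\hs_t(j))$ over the marked sites, up to the same constant. By (c) and independence, its limit law is (\ref{form}). By (i) we may center at the mean.

Every law (\ref{form}) is a weak limit of such finite products, with the same $\delta$. For the barriers this was seen in Section \ref{s5}. The factor $1_{\{s\ge c\}}$ is the weak limit of $\FG(s-c+d_k)^k$ with $\FG(d_k)=1-1/k$, by the upper tail asymptotics of $\FG$. A diagonal argument completes the proof.\qed

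The constant $c$ is a collective effect of many windows, each of which is very unlikely to matter. It can produce an atom, as in the law of $\max(\xG,c)$.

\subsection{The maximal variance}

\begin{theorem}\label{maxvar}
Fix $\delta\in(0,1)$. For deterministic $\eta_0\in\Omega_{t,\delta}$, every limit point of $X_t$ is a contraction of $\xG$. Moreover
\begin{equation}
\lim_{t\to\infty}\ t^{-2/3}\sup_{\eta_0\in\Omega_{t,\delta}}\Var\,N_t=2^{-8/3}\,\Var\,\xG=0.128\ldots,
\end{equation}
and the step attains this value asymptotically.
\end{theorem}
\pf By Proposition \ref{contr}, every law (\ref{form}) is a contraction. By Theorem \ref{list} (i), variances converge along convergent subsequences. This gives the upper bound. The step belongs to $\Omega_{t,\delta}$ for large $t$, and (\ref{step}) gives the lower bound.\qed

\section{Conclusions}

The limit laws generated by deterministic initial data form an infinite-dimensional family, but for the data considered here a single member bounds the spread of all the others. The mechanism is the identity (\ref{first}). The interaction between different parts of the barrier enters it with a definite sign, and the remaining difference from the one-point equation has a sign once one passes to an extremal barrier.

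Several questions are left open. We expect Theorem \ref{maxvar} to hold without the restriction to $\Omega_{t,\delta}$; our proof would need (a) and (b) uniformly for directions close to the axes. Theorem \ref{kpz} concerns the height at one point, and we have not proved the analogue of (\ref{iso}) when both the initial datum and the final barrier are general. Finally, Gaussian isoperimetry for convex sets is a consequence of Ehrhard's inequality. It is natural to ask whether $g\mapsto\FG^{-1}(\IP(\cA\le g))$ is concave as well.

\begin{thebibliography}{99}

\bibitem{AvM} M. Adler and P. van Moerbeke, PDEs for the joint distributions of the Dyson, Airy and Sine processes, Ann. Probab. {\bf 33} (2005).

\bibitem{AD} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete {\bf 43} (1978).

\bibitem{BK} J. Baslingker and M. Krishnapur, Log-concavity in one-dimensional Coulomb gases and related ensembles, preprint (2024).

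\bibitem{BGZ} R. Basu, S. Ganguly, and L. Zhang, Temporal correlation in last passage percolation with flat initial condition via Brownian comparison, Comm. Math. Phys. {\bf 383} (2021), Section 4 and Appendix C.

\bibitem{BSS} R. Basu, V. Sidoravicius, and A. Sly, Last passage percolation with a defect line and the solution of the slow bond problem, arXiv:1408.3464.

\bibitem{BC} G. Ben Arous and I. Corwin, Current fluctuations for TASEP: a proof of the Pr\"ahofer--Spohn conjecture, Ann. Probab. {\bf 39} (2011).

\bibitem{BeCa} M. Bertola and M. Cafasso, Riemann--Hilbert approach to multi-time processes: the Airy and the Pearcey cases, Physica D {\bf 241} (2012).

\bibitem{Bob} S. G. Bobkov, Isoperimetric problem for uniform enlargement, Studia Math. {\bf 123} (1997).

\bibitem{Bor} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent. Math. {\bf 30} (1975).

\bibitem{CG} I. Corwin and P. Ghosal, KPZ equation tails for general initial data, Electron. J. Probab. {\bf 25} (2020).

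\bibitem{CLW} I. Corwin, Z. Liu, and D. Wang, Fluctuations of TASEP and LPP with general initial data, Ann. Appl. Probab. {\bf 26} (2016).

\bibitem{DNV} D. Dauvergne, M. Nica, and B. Vir\'ag, Uniform convergence to the Airy line ensemble, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 59} (2023).

\bibitem{DV} D. Dauvergne and B. Vir\'ag, The scaling limit of the longest increasing subsequence, arXiv:2104.08210.

\bibitem{Ehr} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. {\bf 53} (1983).

\bibitem{FN} P. L. Ferrari and P. Nejjar, Anomalous shock fluctuations in TASEP and last passage percolation models, Probab. Theory Related Fields {\bf 161} (2015).

\bibitem{FS} P. L. Ferrari and H. Spohn, Scaling limit for the space-time covariance of the stationary totally asymmetric simple exclusion process, Comm. Math. Phys. {\bf 265} (2006).

\bibitem{GH} S. Ganguly and M. Hegde, Sharp upper tail behavior of line ensembles via the tangent method, arXiv:2208.08922.

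\bibitem{HM} S. P. Hastings and J. B. McLeod, A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg--de Vries equation, Arch. Rational Mech. Anal. {\bf 73} (1980).

\bibitem{J1} K. Johansson, Shape fluctuations and random matrices, Comm. Math. Phys. {\bf 209} (2000).

\bibitem{J2} K. Johansson, Discrete polynuclear growth and determinantal processes, Comm. Math. Phys. {\bf 242} (2003).

\bibitem{LY} P. Li and S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator, Acta Math. {\bf 156} (1986).

\bibitem{MQR} K. Matetski, J. Quastel, and D. Remenik, The KPZ fixed point, Acta Math. {\bf 227} (2021).

\bibitem{PS1} M. Pr\"ahofer and H. Spohn, Current fluctuations for the totally asymmetric simple exclusion process, in: In and Out of Equilibrium, Progr. Probab. {\bf 51} (2002); cond-mat/0101200.

\bibitem{PS2} M. Pr\"ahofer and H. Spohn, Scale invariance of the PNG droplet and the Airy process, J. Stat. Phys. {\bf 108} (2002).

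\bibitem{QR} J. Quastel and D. Remenik, KP governs random growth off a 1-dimensional substrate, Forum Math. Pi {\bf 10} (2022).

\bibitem{ST} V. N. Sudakov and B. S. Tsirelson, Extremal properties of half-spaces for spherically invariant measures, J. Soviet Math. {\bf 9} (1978).

\bibitem{TW1} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, Comm. Math. Phys. {\bf 159} (1994).

\bibitem{TW2} C. A. Tracy and H. Widom, A system of differential equations for the Airy process, Electron. Comm. Probab. {\bf 8} (2003).

\end{thebibliography}

\end{document}
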